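\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Assumption}[Theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\td}{\tilde d}
\newcommand{\tX}{\tilde X}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\Var}{\operatorname{Var}}

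\title{On the mixing of preconditioned multiproposal Markov Chain Monte Carlo algorithms with unbounded and discontinuous potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the multiproposal and multiple-try preconditioned Crank--Nicolson algorithms (mpCN and MTpCN) on a Hilbert space. For bounded Lipschitz potentials, Carigi, Glatt-Holtz, Mondaini and Senn proved exponential Wasserstein convergence from every initial state, uniformly in the dimension and in the number of proposals. We remove both hypotheses.

Under standard growth bounds and a lower bound on the acceptance rate, we obtain a convergence estimate, with the same uniformity, in terms of the local oscillation of the likelihood averaged over the prior. The chains converge from every initial state if the potential is continuous almost everywhere. They converge exponentially if the averaged oscillation satisfies a H\"older bound, as it does in Bayesian level set inversion. An $L^2$ spectral gap, limit theorems and concentration bounds accompany these results.

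The hypotheses are sharp in two respects. The acceptance condition is necessary for exponential convergence, and in infinite dimensions exponential convergence can fail under every concave modulus of continuity that is not H\"older. For Lipschitz potentials we give explicit necessary and sufficient conditions, which differ between the two algorithms.
\end{abstract}

\medskip
\noindent\textbf{Keywords}: Multiproposal MCMC, preconditioned Crank--Nicolson (pCN), discontinuous likelihood, hypercontractivity, coupling.\\
\textbf{MSC 2020 Classifications}: 65C40, 60J05, 60B10, 60J22

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

The preconditioned Crank--Nicolson (pCN) algorithm samples measures that have a density with respect to a Gaussian measure, and it remains well defined in infinite dimensions. Its extensions mpCN \cite{GHKM24} and MTpCN \cite{GHKM26} evaluate a cloud of $p$ proposals at each step, which can be done in parallel. A convergence theory for these methods should apply from a deterministic initial state, and its constants should be stable as the dimension and $p$ grow.

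Such a theory was developed in \cite{CGMS} for bounded Lipschitz potentials. Many basic models lie outside this class. A linear inverse problem with Gaussian noise has an unbounded potential, and an inverse problem with an unknown interface typically has a discontinuous one. The purpose of this paper is to cover such models and to determine how far the two hypotheses can be relaxed.

\subsection{Background and Motivation}

Hairer, Stuart and Vollmer \cite{HSV} proved exponential Wasserstein convergence of pCN by means of the weak Harris theorem \cite{HMS}. They assume that the potential is locally Lipschitz, with constants of subexponential growth, and that the acceptance probability is bounded below on a ball around the mean of the proposal. Hosseini and Johndrow \cite{HJ} treat non-Gaussian priors under similar conditions. Durmus, Fort and Moulines \cite{DFM} obtain subgeometric rates for globally H\"older potentials; see also \cite{Brown}.

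For mpCN and MTpCN, the closest result to ours is \cite[Theorem 1.1]{CGMS}. Without the boundedness assumption, the rates obtained there for mpCN degenerate as $p\to\infty$ \cite[Theorem A.2]{CGMS}. These Wasserstein results all rest on couplings under which two chains with nearby initial states stay close. For a discontinuous potential the transition kernel need not even be Feller, and this step is unavailable.

Less regularity is needed for $L^2$ spectral gaps. Bounded potentials can be handled by comparison \cite{Vollmer}, and Kim and Rao \cite{KR} recently proved a gap for pCN with locally bounded quasiconvex potentials. However, an $L^2$ gap does not imply convergence from a given point. In infinite dimensions, and apart from the case of independent proposals, the law of a chain started at a point is singular with respect to the target at all times. Changing the potential on a null set preserves the gap, but it can change the limit of such a chain (Remark~\ref{rem:null}). Our main task is to control these singular laws without pointwise continuity, and to do so uniformly in $p$.

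\subsection{Overview of the main results}

Let $\cX$ be a separable Hilbert space and $\mu_0=\cN(0,\cC)$, where $\cC$ is strictly positive and of trace class. The target is
\begin{equation*}
 \mu(dx)=w(x)\,\mu_0(dx),\qquad w=Z^{-1}e^{-\Phi},\qquad Z=\int e^{-\Phi}\,d\mu_0 .
\end{equation*}
Throughout the paper we impose the growth bounds customary in Bayesian inverse problems \cite{Stuart}.

\begin{Assumption}\label{as:growth}
The potential $\Phi:\cX\to\R$ is Borel measurable, and $-\psi_-(\|x\|)\le\Phi(x)\le\psi_+(\|x\|)$ for nondecreasing functions $\psi_\pm:[0,\infty)\to[0,\infty)$ with $\psi_-(R)=o(R^2)$ as $R\to\infty$.
\end{Assumption}

The growth of $\psi_+$ is unrestricted. We measure regularity by the averaged modulus of continuity
\begin{equation}\label{eq:omega}
 \omega(\delta)=\int\Delta_\delta\,d\mu_0,\qquad
 \Delta_\delta(x)=\sup_{\|y-x\|<\delta}w(y)-\inf_{\|y-x\|<\delta}w(y).
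\end{equation}
The function $\Delta_\delta$ is lower semicontinuous, hence measurable. By dominated convergence, $\omega(\delta)\to0$ as $\delta\to0$ if and only if $\Phi$ is continuous at $\mu_0$-almost every point. We say that $w$ is \emph{H\"older in mean} if $\omega(\delta)=O(\delta^\theta)$ as $\delta\to0$ for some $\theta>0$.

Let $P_p$ be the kernel of mpCN or MTpCN with $p$ proposals and parameter $\rho\in[0,1)$. Let $(X^{(n)})$ be the associated chain and $a_p(x)$ the probability that a step from $x$ accepts a proposal. We use the weighted semidistance $\td$ of \cite{CGMS}, recalled in \eqref{eq:td}, and write $\cE_{N,p}(f)=N^{-1}\sum_{n=1}^Nf(X^{(n)})-\mu(f)$.

\begin{Theorem}\label{thm:intro}
Suppose that
\begin{equation}\label{eq:acc}
 \inf_{p\ge1}\ \inf_{x\in\cX}a_p(x)>0 .
\end{equation}
For mpCN it suffices to check this for $p=1$. Then there are $\lambda,\kappa\in(0,1)$ such that the following hold.
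\begin{enumerate}
\item \emph{Wasserstein convergence}: for all $x_0\in\cX$ and $n\in\N$,
\[
 \sup_{p\ge1}W_{\td}\big(P_p^n(x_0,\cdot),\mu\big)\le C(x_0)\big(\lambda^n+\omega(\lambda^n)^\kappa\big).
\]
The bound tends to zero if $\Phi$ is almost everywhere continuous. It decays exponentially if $w$ is H\"older in mean.
\item \emph{$L^2_\mu$ spectral gap}: $\sup_p\|P_p^nf-\mu(f)\|_{L^2_\mu}\le\lambda^n\|f-\mu(f)\|_{L^2_\mu}$ for all $f\in L^2_\mu$ and $n\in\N$.
\item \emph{SLLN and CLT}: if $X^{(0)}\sim\mu$ and $f\in L^2_\mu$, then $\cE_{N,p}(f)\to0$ almost surely and $\sqrt N\cE_{N,p}(f)$ is asymptotically normal. For $f\in\Lip(\td)$ and any deterministic $X^{(0)}$, the first conclusion holds if $\Phi$ is almost everywhere continuous, and the second if $w$ is H\"older in mean.
\item \emph{Hoeffding's inequality}: if $X^{(0)}\sim\mu$ and $f$ takes values in an interval of length $\ell$, then
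\[
 \sup_{p\ge1}\bbP\big(|\cE_{N,p}(f)|>s\big)\le2\exp\Big(-\frac{1-\lambda}{1+\lambda}\,\frac{2s^2N}{\ell^2}\Big),\qquad s>0 .
\]
\end{enumerate}
\end{Theorem}

A bounded potential has $a_p\ge\frac12e^{-2\|\Phi\|_\infty}$, and a Lipschitz potential has $\omega(\delta)=O(\delta)$. Thus Theorem~\ref{thm:intro} contains \cite[Theorem 1.1]{CGMS}. Three further results describe the scope of its hypotheses.
\begin{itemize}
\item Condition \eqref{eq:acc} is necessary for exponential convergence uniformly in $p$. In particular, when $w$ is H\"older in mean and mpCN converges exponentially for one value of $p$, it does so uniformly in $p$ (Theorem~\ref{thm:iff}).
\item In infinite dimensions with $\rho>0$, a concave modulus of continuity guarantees exponential convergence for all bounded potentials if and only if it is H\"older (Theorem~\ref{thm:sharp}).
\item For Lipschitz potentials, \eqref{eq:acc} reduces to an explicit condition along rays, and it gives Wasserstein contraction uniformly in $p$ (Theorem~\ref{thm:lip}).
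\end{itemize}

\subsection{Elements of the proofs}

After $j$ acceptances, the law of the chain started at $x_0$ is absolutely continuous with respect to $\cN(r^jx_0,(1-r^{2j})\cC)$, where $r=\rho^2$ for mpCN and $r=\rho$ for MTpCN. These Gaussian measures may be mutually singular, but each is an affine image of $\mu_0$. We therefore write
\[
 X^{(n)}=r^{N_n}x_0+\sqrt{1-r^{2N_n}}\;U^{(n)},
\]
where $N_n$ counts the acceptances. The variable $U^{(n)}$ is exponentially close to $X^{(n)}$ and has an absolutely continuous law.

The central estimate, Proposition~\ref{prop:warm}, bounds a weighted density of $U^{(n)}$ in $L^q(\mu_0)$ for some $q>1$, uniformly in $n$ and $p$. It uses no continuity of $\Phi$. Reverse hypercontractivity controls the selection among arbitrarily many proposals, and hypercontractivity shows that accepted moves improve integrability.

We then start a second chain at $U^{(n)}$. It converges exponentially in total variation, and we couple it to the original chain. Because its density is controlled, the probability that the two chains make different decisions is bounded in terms of the average \eqref{eq:omega}.

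Several ingredients come from earlier work. The one-step coupling, with common noise and a maximal coupling of the selected indices, is that of \cite{CGMS}, which builds on \cite{HSV}. Lemma~\ref{lem:DF} is a two-norm inequality of Doeblin--Fortet type, and the combination of norms in Proposition~\ref{prop:ac} follows \cite{HM}. That a gain of integrability leads to a spectral gap is an established principle; see \cite{Miclo}.

\subsection{Organisation of the manuscript}

Section~\ref{sec:prelim} describes the algorithms and the tools we cite. The results are stated in Section~\ref{sec:results} and proved in Section~\ref{sec:proofs}, except for the Lipschitz case, which is in Appendix~\ref{app:lip}. Section~\ref{sec:examples} gives examples and Section~\ref{sec:outlook} lists open questions.

\section{Preliminaries}\label{sec:prelim}

We write $B_R$ for the closed ball of radius $R$ about the origin and $\|\cdot\|_\alpha$ for the norm of $L^\alpha(\mu_0)$. For $\tau\in[0,1)$ let $Q_\tau(x,\cdot)=\cN(\tau x,(1-\tau^2)\cC)$. These kernels are $\mu_0$-reversible and satisfy $Q_\tau Q_{\tau'}=Q_{\tau\tau'}$.

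\subsection{Multiproposal pCN and Multiple Try pCN}

Let $x$ be the current state and let $\xi_j,\xi_l'$ be independent with law $\mu_0$. Put $\bar X=\rho x+\sqrt{1-\rho^2}\,\xi_0$ for mpCN and $\bar X=x$ for MTpCN. The proposals are
\[
 X_j=\rho\bar X+\sqrt{1-\rho^2}\,\xi_j,\qquad j=1,\dots,p .
\]
Each has law $Q_r(x,\cdot)$, with $r=\rho^2$ for mpCN and $r=\rho$ for MTpCN. For MTpCN we also need the reference points $Y_{j,l}=\rho X_j+\sqrt{1-\rho^2}\,\xi'_l$. With $S=\sum_{j=1}^pw(X_j)$, define
\begin{equation}\label{eq:pi}
 \pi_j=\frac{w(X_j)}{M_j},\qquad
 M_j=\begin{cases} w(x)+S&\text{for mpCN},\\[2pt]
 \max\big\{S,\ w(x)+\sum_{l=1}^{p-1}w(Y_{j,l})\big\}&\text{for MTpCN}.\end{cases}
\end{equation}
An index $J\in\{0,\dots,p\}$ is drawn, with $J=j\ge1$ having probability $\pi_j$. The chain moves to $X_J$, where $X_0=x$. For MTpCN, $\pi_j$ is the product of the usual selection and acceptance probabilities, so these are the kernels studied in \cite{CGMS}.

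We call the arguments of $w$ in \eqref{eq:pi} the \emph{evaluation points}. Each has law $Q_\rho^i(x,\cdot)$ for some $i\in\{0,1,2\}$, and at most $2p$ of them enter a given $M_j$. For both algorithms,
\begin{equation}\label{eq:H}
 M_j\ge pH,\qquad H:=\frac{w(x)+S}{2p}.
\end{equation}
The acceptance rate is $a_p(x)=\E\sum_j\pi_j=p\,\E\pi_1$. Since $M_1$ and $S$ increase with $p$,
\begin{equation}\label{eq:ap}
 a_p\le p\,a_1\quad\text{for both algorithms},\qquad a_p\ge a_1\quad\text{for mpCN}.
\end{equation}
The first inequality is a simple instance of the comparison studied in \cite{PZ}.

In the \emph{basic coupling}, two chains use the same Gaussian variables and, given these, their indices $J,\tilde J$ are maximally coupled. Conditionally on the Gaussian variables,
\begin{equation}\label{eq:mismatch}
 \bbP(J\ne\tilde J)\le\sum_{j=1}^p|\pi_j-\tilde\pi_j| .
\end{equation}
The difference of the two states is unchanged if $J=\tilde J=0$, and is multiplied by $r$ if $J=\tilde J\ge1$. Suppose that the values of the potential at corresponding evaluation points differ by at most $\eta\le1/2$. Then $e^{-2\eta}\le\pi_j/\tilde\pi_j\le e^{2\eta}$, so
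\begin{equation}\label{eq:mismatch2}
 \bbP(J\neq\tilde J)\le e^{2\eta}-1\le4\eta .
\end{equation}

\subsection{Wasserstein distances}

For a cost function $D$, let $W_D(\nu_1,\nu_2)$ be the infimum of $\E D(X,Y)$ over couplings of $\nu_1$ and $\nu_2$. For $\varepsilon\in(0,1]$ set
\begin{equation}\label{eq:td}
 d_\varepsilon(x,y)=1\wedge\frac{\|x-y\|}{\varepsilon},\qquad d=d_1,\qquad
 \td(x,y)=\sqrt{d_\varepsilon(x,y)\,(1+V(x)+V(y))}.
\end{equation}
Here $V(x)$ is $\|x\|^m$ with $m\in\N$, or $e^{v\|x\|}$ with $v>0$, or $e^{v\|x\|^2}$ with $v>0$ small in terms of $\rho$ and $\tr\cC$. The space $\Lip(\td)$ consists of the functions with $|f(x)-f(y)|\le C\td(x,y)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:CS}
 W_d(\nu_1,\nu_2)\le W_{\td}(\nu_1,\nu_2)\le\big[\varepsilon^{-1}W_d(\nu_1,\nu_2)(1+\nu_1(V)+\nu_2(V))\big]^{1/2}.
\end{equation}
Each choice of $V$ is convex. Writing $\zeta_j=X_j-rx$, we therefore have
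\begin{equation}\label{eq:drift}
 P_pV(x)\le\big(1-(1-r)a_p(x)\big)V(x)+p\,\E\Big[\pi_1V\Big(\frac{\zeta_1}{1-r}\Big)\Big].
\end{equation}

\subsection{Gaussian inequalities}

We use three dimension-free facts. The first is the elementary bound
\begin{equation}\label{eq:fernique}
 \int e^{v\|x\|^2}\mu_0(dx)\le(1-2v\tr\cC)^{-1/2},\qquad 0\le 2v\tr\cC<1 .
\end{equation}
The second is Nelson's hypercontractivity \cite{Nelson}:
\begin{equation}\label{eq:nelson}
 \|Q_\tau F\|_{1+\tau^{-2}}\le\|F\|_2,\qquad 0<\tau<1 .
\end{equation}
The third is Borell's reverse hypercontractivity \cite{Borell}, applied to indicator functions. If $\gamma>0$ and $(1+\gamma)\tau^2<1$, then
\begin{equation}\label{eq:borell}
 \int(Q_\tau\one_A)^{-\gamma}\,d\mu_0\le\mu_0(A)^{-\gamma/(1-(1+\gamma)\tau^2)} .
\end{equation}

\section{Main Results}\label{sec:results}

Unless stated otherwise, the results apply to both algorithms. We allow an arbitrary set $\cI\subset\N$ of proposal numbers.

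\begin{Assumption}\label{as:acc}
There is $a_*\in(0,1/2]$ such that $a_p(x)\ge a_*$ for all $x\in\cX$ and $p\in\cI\cup\{1\}$.
\end{Assumption}

By \emph{the data} we mean $\rho$, $a_*$, $\psi_\pm$ and an upper bound for $\tr\cC$. They do not include $p$, the dimension, or any regularity of $\Phi$.

\begin{Theorem}\label{thm:main}
Let Assumption~\ref{as:acc} hold and put $\kappa=(1-\rho^2)/384$. There is $\lambda\in(0,1)$, depending only on the data, such that for all $R>0$ and $n\in\N$,
\begin{equation}\label{eq:main}
 \sup_{p\in\cI}\ \sup_{\|x_0\|\le R}W_{\td}\big(P_p^n(x_0,\cdot),\mu\big)\le C_R\big(\lambda^n+\omega(\lambda^n)^\kappa\big).
\end{equation}
The constant $C_R$ depends only on the data, $R$, $V$ and $\varepsilon$. Moreover, for $p\in\cI$ the operator $P_p$ has norm at most $\lambda$ on the mean-zero subspace of $L^2_\mu$.
\end{Theorem}

In particular, if $\Phi$ is almost everywhere continuous, then $\mu$ is the only invariant probability measure of $P_p$.

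We say that $P_p$ \emph{mixes exponentially} if $W_{\td}(P_p^n(x,\cdot),\mu)\le C(x)\lambda^n$ for all $x$ and $n$, with a single $\lambda<1$ and a finite function $C$. The mixing is \emph{uniform in $p$} if $\lambda$ and $C$ can be chosen independently of $p\ge1$.

\begin{Theorem}\label{thm:iff}
Suppose that $w$ is H\"older in mean. Then $P_p$ mixes exponentially if and only if $\inf_xa_p(x)>0$, and exponential mixing holds uniformly in $p$ if and only if \eqref{eq:acc} holds. For mpCN, each of these properties is equivalent to $\inf_xa_1(x)>0$.
\end{Theorem}

The necessity is a Wasserstein version of an observation of Roberts and Tweedie \cite{RT}. The next result shows that the second term in \eqref{eq:main} cannot be removed, and that it has the correct form up to the values of $\lambda$ and $\kappa$.

\begin{Theorem}\label{thm:sharp}
Let $\dim\cX=\infty$ and $\rho\in(0,1)$. Let $\varpi:[0,\infty)\to[0,1]$ be concave and nondecreasing with $\varpi(0+)=0$. Consider the potentials satisfying
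\begin{equation}\label{eq:class}
 |\Phi|\le1,\qquad|\Phi(x)-\Phi(y)|\le\varpi(\|x-y\|).
\end{equation}
If $\varpi(\delta)=O(\delta^\theta)$ for some $\theta>0$, each of them gives exponential mixing uniformly in $p$. Otherwise there are $\Phi$ satisfying \eqref{eq:class}, a point $x_0$ and times $n_i\to\infty$ such that $\varpi(r^{n_i})^{1/n_i}\to1$ and, for every $p$,
\[
 W_d\big(P_p^{n_i}(x_0,\cdot),\mu\big)\ge\varpi(r^{n_i})^2\quad\text{for all sufficiently large }i .
\]
\end{Theorem}

Finally, the contraction estimate \cite[Theorem 3.1]{CGMS} extends to every Lipschitz potential for which it can hold.

\begin{Theorem}\label{thm:lip}
Let $\Phi$ be globally Lipschitz and $\rho\in(0,1)$. Consider the condition
\begin{equation}\label{eq:ray}
 \sup_x\big[\Phi(\rho^2x)-\Phi(x)\big]<\infty\ \text{ for mpCN},\qquad
 \sup_x\big|\Phi(\rho x)-\Phi(x)\big|<\infty\ \text{ for MTpCN}.
\end{equation}
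If it holds, then for every sufficiently small $\varepsilon$ there are $\lambda<1$ and $n_1$ such that
\begin{equation}\label{eq:contr}
 \sup_{p\ge1}W_{\td}(\nu_1P_p^n,\nu_2P_p^n)\le\lambda^nW_{\td}(\nu_1,\nu_2)
\end{equation}
for all $n\ge n_1$ and all probability measures $\nu_1,\nu_2$. If it fails, then $P_p$ does not mix exponentially for any $p\ge2$.
\end{Theorem}

\section{Proofs of the main results}\label{sec:proofs}

In Sections~\ref{ss:kernel}--\ref{ss:limit} we impose Assumption~\ref{as:acc}, fix $p\in\cI$ and write $P=P_p$. Positive constants $c,C,K,\dots$ depend only on the data, and on $V$ and $\varepsilon$ where these occur. A subscript indicates an additional dependence. We fix the exponents
\[
 b=\frac2{1+\rho^2},\qquad t=\frac4{1-\rho^2},\qquad q=\frac t{t-1}.
\]
Thus $b\rho^2<1$, the conjugate exponent of $b$ is $t/2$, and that of $q$ is $t$.

By Assumption~\ref{as:growth} and \eqref{eq:fernique}, we have $c\le Z\le C$ and $w\ge c_R$ on $B_R$. Moreover $w(x)\le\bar w(\|x\|)$ with $\bar w=Z^{-1}e^{\psi_-}$, and
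\begin{equation}\label{eq:wbar}
 \int\bar w(R+\|u\|)^\alpha\,\mu_0(du)\le C_{R,\alpha}\qquad\text{for all }R\ge0,\ \alpha\ge1 .
\end{equation}
Since $\int\Delta_\delta^\alpha\,d\mu_0\le\omega(\delta)^{1/2}(\int\Delta_\delta^{2\alpha-1}d\mu_0)^{1/2}$, it follows that
\begin{equation}\label{eq:Delta}
 \omega(\delta)\le C,\qquad\|\Delta_\delta\|_\alpha\le C_\alpha\,\omega(\delta)^{1/(2\alpha)}\qquad\text{for }\delta\le1 .
\end{equation}

\subsection{Kernel estimates uniform in the number of proposals}\label{ss:kernel}

By exchangeability of the proposals,
\begin{equation}\label{eq:k}
 P(x,dy)=k(x,y)\,Q_r(x,dy)+(1-a_p(x))\,\delta_x(dy),\qquad k(x,y)=w(y)\,\E\Big[\frac p{M_1}\,\Big|\,X_1=y\Big].
\end{equation}
We use the explicit Gaussian conditional laws, so that $k$ is defined for all $x,y$. For mpCN, given $X_1=y$,
\begin{equation}\label{eq:bridge}
 \bar X\sim\cN\Big(\frac{\rho}{1+\rho^2}(x+y),\ \frac{1-\rho^2}{1+\rho^2}\,\cC\Big),
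\end{equation}
and $X_2,\dots,X_p$ are drawn independently from $Q_\rho(\bar X,\cdot)$. For MTpCN, given $X_1=y$, the points $X_2,\dots,X_p\sim Q_\rho(x,\cdot)$ and $Y_{1,1},\dots,Y_{1,p-1}\sim Q_\rho(y,\cdot)$ are independent.

\begin{Lemma}\label{lem:kernel}
For all $x,y\in\cX$:
\begin{enumerate}
\item[(i)] $w(x)k(x,y)=w(y)k(y,x)$, so $P$ is $\mu$-reversible;
\item[(ii)] $\big(\int k(z,x)^b\,Q_r(x,dz)\big)^{1/b}\le K_0$, and $\E[1/H]\le C/w(x)$ for a step from $x$;
\item[(iii)] $k(x,y)\ge c_R$ if $x,y\in B_R$.
\end{enumerate}
\end{Lemma}

\begin{proof}
The conditional law of $M_1$ just described is symmetric in $x$ and $y$. This gives (i).

For (ii), put $\beta=a_*/2$ and $A_x=\{z:w(z)\ge\beta w(x)\}$. We have
\[
 a_*\le a_1(x)\le\E\big[1\wedge w(X_1)/w(x)\big]\le\beta+Q_r(x,A_x),
\]
so $Q_r(x,A_x)\ge\beta$. Let $\Theta=Q_\rho(\bar X,A_x)$. We claim that
\begin{equation}\label{eq:Theta}
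 \E\,\Theta^{-b}\le C .
\end{equation}
For MTpCN we simply have $\Theta\ge\beta$. For mpCN write
\[
 X_1=\rho^2x+\sqrt{1-\rho^4}\,\big(\tau\xi_0+\sqrt{1-\tau^2}\,\xi_1\big),\qquad\tau^2=\frac{\rho^2}{1+\rho^2}.
\]
Then $\Theta=Q_\tau\one_{A'}(\xi_0)$, where $A'=\{u:\rho^2x+\sqrt{1-\rho^4}\,u\in A_x\}$ satisfies $\mu_0(A')\ge\beta$. The inequality $(1+b)\tau^2<1$ is equivalent to $b\rho^2<1$, so \eqref{eq:borell} gives \eqref{eq:Theta}.

Let $G$ be the number of indices $l\ge2$ with $X_l\in A_x$. Given $(\bar X,X_1)$, it is binomial with parameters $p-1$ and $\Theta$. Hence
\[
 \E\Big[\frac1{1+G}\,\Big|\,\bar X,X_1\Big]=\frac{1-(1-\Theta)^p}{p\Theta}\le\frac1{p\Theta}.
\]
Since $w(x)+S\ge\beta w(x)(1+G)$, we obtain $\E[w(x)/H\mid\bar X,X_1]\le2/(\beta\Theta)$. With \eqref{eq:Theta} this gives the bound on $\E[1/H]$. By (i) and \eqref{eq:H},
\[
 k(z,x)=w(x)\,\E[p/M_1\mid X_1=z]\le\tfrac2\beta\,\E[\Theta^{-1}\mid X_1=z].
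\]
Jensen's inequality and \eqref{eq:Theta} now give the first bound in (ii).

For (iii), condition on $X_1=y$. Each evaluation point entering $M_1$ then has law $\cN(m,s^2\cC)$ for some $\|m\|\le R$ and $s\in[0,1]$. Thus $\E[M_1\mid X_1=y]\le C_Rp$ by \eqref{eq:wbar}. Jensen's inequality gives $k(x,y)\ge w(y)/C_R$.
\end{proof}

For $j\ge0$ put $s_j=\sqrt{1-r^{2j}}$ and $r_j=rs_j/s_{j+1}\in[0,r]$, with the convention $0^0=1$. Put also $r_\infty=r$. For measurable $g\ge0$ define
\[
 \cM g=\Big(\sup_{0\le j\le\infty}Q_{r_j}(g^{t/2})\Big)^{2/t}.
\]

\begin{Lemma}\label{lem:DF}
There are constants $K_1,R_1$ with the following property. Suppose that $h\in L^q(\mu_0)$ and $h'$ are nonnegative, and that for all measurable $g\ge0$,
\begin{equation}\label{eq:DFhyp}
 \int gh'\,d\mu_0\le\int\big[(1-a_*)g+K_0\,\cM g\big]\,h\,d\mu_0 .
\end{equation}
Then $\|h'\|_q\le(1-a_*/2)\|h\|_q+K_1\int_{B_{R_1}}h\,d\mu_0$.
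\end{Lemma}

\begin{proof}
Let $0\le g\in L^t(\mu_0)$, and let $F=g^{t/2}=\sum_{i\ge0}F_i$ be the Wiener chaos decomposition, so that $Q_sF_i=s^iF_i$. Put $\tau=(1+r)/2$ and $F^*=\sum_i(r/\tau)^i|F_i|$. Then $\|F^*\|_2\le C\|F\|_2$. Almost everywhere and for all $j$,
\[
 Q_{r_j}F=Q_\tau Q_{r_j/\tau}F\le Q_\tau F^* .
\]
By \eqref{eq:nelson}, $\|\cM g\|_{t_1}\le C\|g\|_t$ with $t_1=(1+\tau^{-2})t/2>t$. Let $q_1\in(1,q)$ be conjugate to $t_1$. By duality, \eqref{eq:DFhyp} implies
\[
 \|h'\|_q\le(1-a_*)\|h\|_q+C\|h\|_{q_1}.
\]
Apply H\"older's inequality outside $B_{R_1}$, and interpolate between $L^1$ and $L^q$ inside it. For every $\eta>0$ this gives
\[
 \|h\|_{q_1}\le\big(\mu_0(B_{R_1}^c)^{1/q_1-1/q}+\eta\big)\|h\|_q+C_\eta\int_{B_{R_1}}h\,d\mu_0 .
\]
It remains to take $R_1$ large and $\eta$ small.
\end{proof}

\subsection{Absolutely continuous initial laws}

We write $|h|_1=\int|h|\,d\mu$, so that $|h|_1\le\|w\|_t\|h\|_q\le C\|h\|_q$. By reversibility, $(h\mu)P=(Ph)\mu$.

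\begin{Proposition}\label{prop:ac}
There is $\lambda_0\in(0,1)$, depending only on the data, such that for $h\in L^q(\mu_0)$ and $n\ge0$,
\[
 \|P^nh\|_q\le C\|h\|_q,\qquad|P^nh-\mu(h)|_1\le C\lambda_0^n\|h\|_q .
\]
The norm of $P$ on the mean-zero subspace of $L^2_\mu$ is at most $\lambda_0$.
\end{Proposition}

\begin{proof}
For $g,h\ge0$, reversibility of $Q_r$ gives
\[
 \int g\,Ph\,d\mu_0=\int h(x)\Big[(1-a_p(x))g(x)+\int k(y,x)g(y)\,Q_r(x,dy)\Big]\mu_0(dx).
\]
By H\"older's inequality and Lemma~\ref{lem:kernel}(ii), the inner integral is at most $K_0\cM g(x)$. Apply Lemma~\ref{lem:DF} to $|h|$ and use the lower bound for $w$ on $B_{R_1}$. For all $h\in L^q(\mu_0)$ we get
\begin{equation}\label{eq:DF}
 \|Ph\|_q\le(1-a_*/2)\|h\|_q+K|h|_1 .
\end{equation}
Since $|Ph|_1\le|h|_1$, iteration proves the first assertion.

Put $A=4K/a_*$. We claim that, for some $\eta>0$ depending only on the data,
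\begin{equation}\label{eq:doeblin}
 \mu(h)=0\ \text{ and }\ \|h\|_q\le A|h|_1\quad\Longrightarrow\quad|Ph|_1\le(1-\eta)|h|_1 .
\end{equation}
Normalise $h$ so that its positive and negative parts satisfy $\mu(h_\pm)=1$, and let $D_\pm=\{h_\pm\ge1/2\}$. Then
\[
 \tfrac12\le\int_{D_\pm}h_\pm w\,d\mu_0\le2A\|w\|_{2t}\,\mu_0(D_\pm)^{1/(2t)} .
\]
We can therefore fix $R_2$, depending only on the data, with $\mu_0(B_{R_2})\ge3/4$ and $\mu_0(D_\pm\cap B_{R_2})\ge c$. Apply \eqref{eq:borell} with $\tau=r$ and a small $\gamma$, followed by Markov's inequality. Each of the two functions $Q_r\one_{D_\pm\cap B_{R_2}}$ is then at least a constant $c'$ outside a set of $\mu_0$-measure at most $1/4$. By Lemma~\ref{lem:kernel}(iii), $Ph_+\wedge Ph_-\ge c''$ on a subset of $B_{R_2}$ of $\mu_0$-measure at least $1/4$. As $|Ph|_1=2-2\mu(Ph_+\wedge Ph_-)$, this proves \eqref{eq:doeblin}.

On mean-zero functions consider the norm $\|h\|_*=|h|_1+\frac\eta{2K}\|h\|_q$, which is equivalent to $\|h\|_q$. If $\|h\|_q\le A|h|_1$, then \eqref{eq:DF} and \eqref{eq:doeblin} give
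\[
 \|Ph\|_*\le(1-\eta/2)|h|_1+(1-a_*/2)\tfrac\eta{2K}\|h\|_q .
\]
If $\|h\|_q>A|h|_1$, then \eqref{eq:DF} gives $\|Ph\|_q\le(1-a_*/4)\|h\|_q$, and so $\|Ph\|_*\le\|h\|_*-c\|h\|_q$. In both cases $\|Ph\|_*\le\lambda_0\|h\|_*$ with $\lambda_0<1$. This proves the second assertion.

For bounded $h$ with $\mu(h)=0$ we now have $\langle h,P^{2n}h\rangle_{L^2_\mu}\le C\|h\|_\infty^2\lambda_0^{2n}$ for all $n$. Hence the spectral measure of $h$ is supported in $[-\lambda_0,\lambda_0]$, as in \cite[Lemma 2.9]{HSV}. The last assertion follows by density.
\end{proof}

\subsection{Deterministic initial states}

Fix $x_0\in B_R$ and let $T_ju=r^jx_0+s_ju$. Since $s_{j+1}^2=r^2s_j^2+1-r^2$,
\begin{equation}\label{eq:push}
 v\sim Q_{r_j}(u,\cdot)\quad\Longrightarrow\quad T_{j+1}v\sim Q_r(T_ju,\cdot).
\end{equation}
Define a Markov chain $(U^{(n)},N_n)$ with $U^{(0)}\sim\mu_0$ and $N_0=0$ as follows. From $(u,j)$ it moves to $(v,j+1)$ according to the measure
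\[
 k(T_ju,T_{j+1}v)\,Q_{r_j}(u,dv),
\]
which has mass $a_p(T_ju)$. Otherwise it stays at $(u,j)$. By \eqref{eq:k} and \eqref{eq:push}, $X^{(n)}=T_{N_n}U^{(n)}$ is a chain with kernel $P$ started at $x_0$, and $N_n$ counts its acceptances. Since $1-s_j\le r^j$,
\begin{equation}\label{eq:XU}
 \|X^{(n)}\|\le R+\|U^{(n)}\|,\qquad\|X^{(n)}-U^{(n)}\|\le r^{N_n}(R+\|U^{(n)}\|).
\end{equation}
The kernels $Q_{r_j}$ preserve $\mu_0$, so the law of $U^{(n)}$ is absolutely continuous with respect to $\mu_0$. We may thus define $h_n\ge0$ by
\begin{equation}\label{eq:hn}
 \int gh_n\,d\mu_0=\E\,\frac{g(U^{(n)})}{w(X^{(n)})},\qquad g\ge0 .
\end{equation}
The weight is evaluated at the true state $X^{(n)}$. This lets us use detailed balance exactly, without comparing values of $\Phi$ at nearby points.

\begin{Proposition}\label{prop:warm}
We have $\sup_n\|h_n\|_q\le C_R$. Consequently, for all $n$,
\begin{equation}\label{eq:moments}
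 \E\|U^{(n)}\|^2\le C_R,\qquad\E V(X^{(n)})^2\le C_R .
\end{equation}
\end{Proposition}

\begin{proof}
Condition on $(U^{(n)},N_n)=(u,j)$ and write $x=T_ju$. By Lemma~\ref{lem:kernel}(i), the conditional expectation of $g(U^{(n+1)})/w(X^{(n+1)})$ equals
\[
 \frac1{w(x)}\Big[(1-a_p(x))g(u)+\int k(T_{j+1}v,x)\,g(v)\,Q_{r_j}(u,dv)\Big].
\]
By H\"older's inequality, \eqref{eq:push} and Lemma~\ref{lem:kernel}(ii), the bracket is at most $(1-a_*)g(u)+K_0\cM g(u)$. This bound does not depend on $j$, so \eqref{eq:DFhyp} holds with $h=h_n$ and $h'=h_{n+1}$.

By \eqref{eq:XU} and \eqref{eq:hn}, $\int_{B_{R_1}}h_n\,d\mu_0\le\sup_{B_{R+R_1}}w^{-1}\le C_R$. Also $h_0=1/w(x_0)$ is constant. Lemma~\ref{lem:DF} gives, inductively,
\[
 \|h_{n+1}\|_q\le(1-a_*/2)\|h_n\|_q+C_R,
\]
which proves the first claim. For $\varphi\ge0$ it follows from \eqref{eq:XU} and \eqref{eq:wbar} that
\[
 \E\varphi(U^{(n)})\le\int\varphi(u)\,\bar w(R+\|u\|)\,h_n(u)\,\mu_0(du)\le C_R\|\varphi\|_{2t}.
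\]
Together with \eqref{eq:fernique} and \eqref{eq:XU}, this gives \eqref{eq:moments}.
\end{proof}

\subsection{The coupling}

The next lemma requires a density bound for only one of the two chains.

\begin{Lemma}\label{lem:step}
Let $X,\tX$ be random states and let $E$ be an event on which $\|X-\tX\|<\delta$, where $\delta\le1$. Suppose that $\bbP(E,\ \tX\in\cdot\,)\le h\mu$ with $\|h\|_q\le C_R$. Perform one step of the basic coupling, using randomness independent of $(X,\tX,E)$. Then
\[
 \bbP(E,\ J\ne\tilde J)\le C_R\,\omega(\delta)^{1/(24t)} .
\]
\end{Lemma}

\begin{proof}
Tildes refer to the step from $\tX$. Put $\sigma=\omega(\delta)^{1/(8t)}$; we may assume $\sigma\le1$. For each evaluation point $\tilde Y$ there is $i\le2$ such that, for all $\varphi\ge0$,
\[
 \E[\one_E\varphi(\tilde Y)]\le\int hw\,Q_\rho^i\varphi\,d\mu_0\le C_R\|\varphi\|_{2t}.
\]
By \eqref{eq:wbar} and \eqref{eq:Delta}, it follows that
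\begin{equation}\label{eq:second}
 \E[\one_Ew(\tilde Y)^2]\le C_R,\qquad\E[\one_E\Delta_\delta(\tilde Y)^2]\le C_R\sigma^2 .
\end{equation}
Let $D_j$ be the sum of $\Delta_\delta(\tilde Y)$ over the evaluation points entering $\tilde M_j$. There are at most $2p$ of these, so $\E[\one_ED_j^2]\le C_Rp^2\sigma^2$. On $E$, corresponding evaluation points are at distance less than $\delta$. Therefore
\[
 |M_j-\tilde M_j|\le D_j,\qquad|H-\tilde H|\le D_1/(2p).
\]

Let $\eta\in(0,1]$. By Lemma~\ref{lem:kernel}(ii), $\E[\one_E/\tilde H]\le C\int w^{-1}h\,d\mu=C\|h\|_1\le C_R$. Hence
\[
 \bbP(E,\ H\wedge\tilde H<\eta)\le\bbP(E,\ \tilde H<2\eta)+\bbP(E,\ |H-\tilde H|>\eta)\le C_R(\eta+\sigma/\eta).
\]
On $E\cap\{H\wedge\tilde H\ge\eta\}$ we have $M_j,\tilde M_j\ge p\eta$ by \eqref{eq:H}, and so
\[
 \sum_{j=1}^p|\pi_j-\tilde\pi_j|\le\frac1{p\eta}\sum_{j=1}^p\Delta_\delta(\tX_j)+\frac1{p^2\eta^2}\sum_{j=1}^pw(\tX_j)D_j .
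\]
By \eqref{eq:second} and the Cauchy--Schwarz inequality, the expectation of the right side over $E$ is at most $C_R\sigma/\eta^2$. Thus \eqref{eq:mismatch} gives $\bbP(E,\ J\ne\tilde J)\le C_R(\eta+\sigma/\eta^2)$. Take $\eta=\sigma^{1/3}$, or let $\eta\to0$ if $\sigma=0$.
\end{proof}

Define
\[
 \lambda_1=\big(1-a_*(1-r^2)\big)^{1/4},\qquad\vartheta_i=\lambda_1^i+\omega(\lambda_1^i)^{1/(24t)} .
\]
The sequence $(\vartheta_i)$ is nonincreasing and bounded by a constant.

Fix $n$, and construct $(X^{(n)},U^{(n)},N_n)$ as above. Set $\tX^{(n)}=U^{(n)}$. From time $n$ on, run $X^{(i)}$ and $\tX^{(i)}$ under the basic coupling, and let $N_i$ continue to count the acceptances of the first chain. Let
\[
 E_n=\{w(X^{(n)})\le2w(U^{(n)})\}.
\]
For $i>n$, let $E_i$ be the event that $E_n$ holds and that the two chains select the same index at every step between times $n$ and $i$.

\begin{Proposition}\label{prop:shadow}
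For all $i\ge n$, with constants independent of $n$:
\begin{enumerate}
\item[(i)] $\E[\one_{E_i}\|X^{(i)}-\tX^{(i)}\|]\le C_R\lambda_1^{2i}$ and $\E[\one_{E_i}V(\tX^{(i)})]\le C_R$;
\item[(ii)] $\bbP(E_i^c)\le C_R\sum_{l=n}^i\vartheta_l$;
\item[(iii)] $\|\bbP(\tX^{(i)}\in\cdot\,)-\mu\|_{TV}\le C_R(\vartheta_n+\lambda_0^{i-n})$.
\end{enumerate}
\end{Proposition}

\begin{proof}
Each step accepts with conditional probability at least $a_*$, so $\E r^{2N_i}\le\lambda_1^{4i}$. Put $\Gamma_i=r^{N_i}(R+\|U^{(n)}\|)$. By \eqref{eq:moments} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:Gamma}
 \E\Gamma_i\le C_R\lambda_1^{2i},\qquad\bbP(\Gamma_i\ge\lambda_1^i)\le C_R\lambda_1^i .
\end{equation}
On $E_i$ we have $X^{(i)}-\tX^{(i)}=r^{N_i-N_n}(X^{(n)}-U^{(n)})$. By \eqref{eq:XU} this has norm at most $\Gamma_i$, which proves the first bound in (i).

For $\varphi\ge0$, the definitions of $E_n$ and $h_n$ give $\E[\one_{E_n}\varphi(U^{(n)})]\le2\int\varphi h_n\,d\mu$. Hence there is $h$ with $0\le h\le2h_n$ and $\mu(h)=\bbP(E_n)$ such that
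\begin{equation}\label{eq:law}
 \bbP(E_n,\ \tX^{(i)}\in\cdot\,)=(P^{i-n}h)\,\mu,\qquad\|P^{i-n}h\|_q\le C_R .
\end{equation}
The norm bound comes from Propositions~\ref{prop:ac} and~\ref{prop:warm}. H\"older's inequality now gives the second bound in (i).

Let $\delta=\lambda_1^n$. On $E_n^c\cap\{\Gamma_n<\delta\}$ we have $\Delta_\delta(U^{(n)})\ge w(X^{(n)})/2$. By \eqref{eq:hn}, \eqref{eq:Gamma} and \eqref{eq:Delta},
\[
 \bbP(E_n^c)\le C_R\lambda_1^n+2\int\Delta_\delta h_n\,d\mu_0\le C_R\big(\lambda_1^n+\|\Delta_\delta\|_t\big)\le C_R\vartheta_n .
\]
By \eqref{eq:law}, Lemma~\ref{lem:step} applies at time $l\ge n$ with $E=E_l\cap\{\Gamma_l<\lambda_1^l\}$. With \eqref{eq:Gamma} it gives $\bbP(E_l\setminus E_{l+1})\le C_R\vartheta_l$. Summing proves (ii).

Finally, by \eqref{eq:law}, the distance in (iii) is at most $|P^{i-n}h-\mu(h)|_1+2\bbP(E_n^c)$. Apply Proposition~\ref{prop:ac}.
\end{proof}

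\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:shadow} and the triangle inequality for $W_d$,
\[
 W_d\big(P^{n+m}(x_0,\cdot),\mu\big)\le C_R\big((m+1)\vartheta_n+\lambda_0^m\big),\qquad n,m\ge0 .
\]
Given $N\ge2$, put $l=\lfloor N/2\rfloor\ge N/3$. Choose $m=\min\{l,\lceil\vartheta_l^{-1/2}\rceil\}$ and $n=N-m\ge l$. Then $(m+1)\vartheta_n\le C\vartheta_l^{1/2}$ and $\lambda_0^m\le\lambda_0^l+C\vartheta_l^{1/2}$. Hence
\begin{equation}\label{eq:Wd}
 W_d\big(P^N(x_0,\cdot),\mu\big)\le C_R\big(\lambda_0^l+\vartheta_l^{1/2}\big).
\end{equation}
By \eqref{eq:CS}, \eqref{eq:moments} and $\mu(V)\le C$, we obtain \eqref{eq:main} with $\lambda=\max(\lambda_0,\lambda_1)^{1/12}$ and $\kappa=1/(96t)=(1-\rho^2)/384$. The case $N=1$ is covered by enlarging $C_R$. The $L^2_\mu$ bound is part of Proposition~\ref{prop:ac}.
\end{proof}

\subsection{Limit theorems}\label{ss:limit}

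\begin{proof}[Proof of Theorem~\ref{thm:intro}]
The reduction to $p=1$ for mpCN follows from \eqref{eq:ap}. Items 1 and 2 are Theorem~\ref{thm:main} with $\cI=\N$. For a stationary reversible chain, the bound in item 2 implies ergodicity and hence the SLLN, the CLT for all $f\in L^2_\mu$ \cite{KV}, and the inequality in item 4 \cite{FJS}. It remains to prove item 3 for $X^{(0)}=x_0$. In this part constants may depend on $p$, $f$ and $x_0$.

\emph{The SLLN.} We adapt Breiman's martingale argument \cite{Breiman}. Let $L_N=N^{-1}\sum_{n=1}^N\delta_{X^{(n)}}$. If $\varphi$ is bounded or $\varphi=V$, the martingale differences $\varphi(X^{(n)})-P\varphi(X^{(n-1)})$ are bounded in $L^2$, by \eqref{eq:moments}. Their averages therefore tend to zero almost surely.

By \eqref{eq:drift}, $PV\le(1-(1-r)a_*)V+C$. The choice $\varphi=V$ thus gives $\limsup_NL_N(V)\le C$ almost surely. For bounded Lipschitz $g$, the choices $\varphi=g,Pg,\dots,P^{m-1}g$ give $L_N(g)-L_N(P^mg)\to0$. Hence, for all $m$ and $R$, almost surely,
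\[
 \limsup_{N\to\infty}|L_N(g)-\mu(g)|\le\sup_{B_R}|P^mg-\mu(g)|+\frac{C\|g\|_\infty}{\inf_{B_R^c}V}.
\]
Let $m\to\infty$, using \eqref{eq:main} and $\omega(0+)=0$, and then let $R\to\infty$. Using a countable convergence-determining family of functions $g$, we find that $L_N\to\mu$ weakly, almost surely. Since $L_N(V)$ stays bounded, $L_N(f)\to\mu(f)$ for every almost everywhere continuous Borel function $f$ with $|f|\le C\sqrt{1+V}$. This class contains $\Lip(\td)$.

\emph{The CLT.} Suppose that $w$ is H\"older in mean, so that $\sum_l\vartheta_l<\infty$. Fix $n$ and use the coupling of Proposition~\ref{prop:shadow}. The law of $\tX^{(n)}$ has a density with respect to $\mu$. Approximating it in $L^1_\mu$ by bounded densities, we see from Proposition~\ref{prop:ac} that the law of $\tX^{(i)}$ converges to $\mu$ in total variation. Thus $(\tX^{(i)})$ satisfies the same CLT as the stationary chain.

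For $f\in\Lip(\td)\subset L^2_\mu$, the Cauchy--Schwarz inequality, Proposition~\ref{prop:shadow}(i) and \eqref{eq:moments} give
\[
 \sum_{i\ge n}\E\big[\one_{E_i}|f(X^{(i)})-f(\tX^{(i)})|\big]\le C\sum_{i\ge n}\lambda_1^i<\infty .
\]
On $\bigcap_iE_i$, the difference between the partial sums along the two chains is therefore almost surely bounded. The complement of this event has probability at most $C\sum_{l\ge n}\vartheta_l$, which tends to zero as $n\to\infty$. The CLT for $(X^{(i)})$ follows.
\end{proof}

\subsection{Sharpness of the hypotheses}

\begin{proof}[Proof of Theorem~\ref{thm:iff}]
Sufficiency follows from Theorem~\ref{thm:main} with $\cI=\{p\}$ or $\cI=\N$. In the first case we use $a_1\ge a_p/p$.

For necessity, fix $x$ and $p$. The density $w$ is locally bounded, and the one-dimensional marginals of $\mu_0$ have bounded densities. Hence there is $C_x\ge1$ with $\mu\{y:\|y-x\|<\delta\}\le C_x\delta$ for $\delta\le1$. The measure $P_p^n(x,\cdot)$ has an atom at $x$ of mass at least $m_n=(1-a_p(x))^n$. Taking $\delta=m_n/(2C_x)$, we get
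\[
 W_d\big(P_p^n(x,\cdot),\mu\big)\ge\delta(m_n-C_x\delta)=\frac{(1-a_p(x))^{2n}}{4C_x}.
\]
Exponential mixing at rate $\lambda$ therefore forces $a_p(x)\ge1-\sqrt\lambda$ for every $x$. The last assertion follows from \eqref{eq:ap}.
\end{proof}

For Theorem~\ref{thm:sharp} we build the potential from a sequence of small perturbations. The $i$th perturbation acts on the chain up to time $n_i$, but is supported on a set of very small prior mass.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Under \eqref{eq:class} we have $a_p\ge e^{-2}/2$ and $\omega(\delta)\le C\varpi(2\delta)$. The first assertion thus follows from Theorem~\ref{thm:main}.

Suppose now that $\varpi$ is not $O(\delta^\theta)$ for any $\theta>0$. Since $\varpi$ is monotone, there is an infinite set $\mathcal S\subset\N$ along which $\varpi(r^n)^{1/n}\to1$.

\emph{Construction.} Let $(e_j)$ be an orthonormal eigenbasis of $\cC$, with eigenvalues $\sigma_j^2\to0$, and let $g(x)=\sin\langle x,e_1\rangle$. Let $\chi:\R\to[0,1]$ be $4$-Lipschitz, equal to $0$ on $(-\infty,1/4]$ and to $1$ on $[1/2,\infty)$. For strictly increasing sequences $n_i\in\mathcal S$ and $j_i\in\N$, to be chosen, put
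\[
 \epsilon_i=\tfrac r5\,4^{-i}\varpi(r^{n_i}),\qquad\delta_i=2^{-i}r^{n_i+1},\qquad\chi_i(x)=\chi\big(\langle x,e_{j_i}\rangle/\delta_i\big),
\]
\[
 \Phi=\sum_{i\ge1}\epsilon_i\,g\chi_i,\qquad x_0=\sum_{i\ge1}2^{-i}e_{j_i}.
\]
Then $\sum_i\epsilon_i\le1/15$ and $\|x_0\|\le1$. The function $g\chi_i$ is bounded by $1$ and is $5/\delta_i$-Lipschitz. By concavity and monotonicity of $\varpi$,
\[
 \epsilon_i|(g\chi_i)(x)-(g\chi_i)(y)|\le2^{-i}\varpi(r^{n_i})\min\{1,\|x-y\|/r^{n_i}\}\le2^{-i}\varpi(\|x-y\|).
\]
So $\Phi$ satisfies \eqref{eq:class}.

Write $\mu_\Psi$ and $P_{p,\Psi}$ for the target and the kernel associated with a potential $\Psi$. Suppose that the first $i-1$ pairs $(n_l,j_l)$ have been chosen, and let $\Phi_i=\sum_{l<i}\epsilon_lg\chi_l$. The potentials $\Psi=\Phi_i+sg$, $0\le s\le1/2$, are bounded by $1$ and have a common Lipschitz constant. By Theorem~\ref{thm:main} there are $\Lambda<1$ and $C_i$, fixed before $n_i$ and $j_i$ are chosen, such that
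\begin{equation}\label{eq:Ci}
 |P_{p,\Psi}^ng(x)-\mu_\Psi(g)|\le C_i\Lambda^n
\end{equation}
for all these $\Psi$, all $p,n$ and all $x\in B_1$. Choose $n_i\in\mathcal S$ so large that
\[
 C_i\Lambda^{n_i}\le\frac{\epsilon_i}i,\qquad\varpi(r^{n_i})\le\frac{4^{-i}}i,\qquad\epsilon_i\le\frac{\epsilon_{i-1}}{2i\,n_{i-1}}\quad(\text{if }i>1).
\]
The first condition can be met by the definition of $\mathcal S$, and the other two because $\varpi(0+)=0$. Then choose $j_i$ with $\sigma_{j_i}\le\delta_i\epsilon_i/(i\,n_i)$. These choices ensure that
\begin{equation}\label{eq:tail}
 \sum_{l>i}\epsilon_l\le\frac{\epsilon_i}{i\,n_i}.
\end{equation}

\emph{The chain at time $n_i$.} Fix $p$ and let $\Psi_i=\Phi_i+\epsilon_ig$. Run the chains with potentials $\Phi$ and $\Psi_i$ from $x_0$ under the basic coupling. The first $n_i$ steps use at most $2pn_i$ Gaussian vectors. By Markov's inequality, outside an event of probability at most $4pn_i\sigma_{j_i}/\delta_i\le4p\epsilon_i/i$, the absolute values of their $e_{j_i}$-coordinates sum to at most $\delta_i/2$.

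Every evaluation point in these steps equals $\alpha x_0$, for some $\alpha\ge r^{n_i+1}$, plus a combination of the Gaussian vectors with coefficients in $[0,1]$. Outside the exceptional event, its $e_{j_i}$-coordinate is therefore at least $\delta_i/2$. Thus $\chi_i=1$ at that point, and $|\Phi-\Psi_i|\le\epsilon_i/(in_i)$ there by \eqref{eq:tail}. By \eqref{eq:mismatch2}, the chains separate by time $n_i$ with probability at most $(4p+4)\epsilon_i/i$. Together with \eqref{eq:Ci}, this gives
\begin{equation}\label{eq:sharp1}
 |P_p^{n_i}g(x_0)-\mu_{\Psi_i}(g)|\le(8p+9)\,\epsilon_i/i .
\end{equation}

\emph{The target.} We have $\mu_0(\chi_i\ne0)\le4\sigma_{j_i}/\delta_i\le4/i$. Hence, by \eqref{eq:tail},
\begin{equation}\label{eq:sharp2}
 |\mu(g)-\mu_{\Phi_i}(g)|\le C\|\Phi-\Phi_i\|_1\le C\epsilon_i/i .
\end{equation}
On the other hand,
\[
 \mu_{\Phi_i}(g)-\mu_{\Psi_i}(g)=\int_0^{\epsilon_i}\Var_{\mu_{\Phi_i+sg}}(g)\,ds\ge c_0\epsilon_i,\qquad c_0=e^{-2}\Var_{\mu_0}(g)>0 .
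\]
Combine this with \eqref{eq:sharp1} and \eqref{eq:sharp2}, and use $|g(x)-g(y)|\le2d(x,y)$. For large $i$ we obtain $W_d(P_p^{n_i}(x_0,\cdot),\mu)\ge c_0\epsilon_i/4$. Since $\varpi(r^{n_i})^2\le5\epsilon_i/(ri)$, the theorem follows.
\end{proof}

\begin{Remark}\label{rem:null}
Without almost everywhere continuity, the chain can converge to the wrong limit. In the setting of the last proof, choose distinct $j_i$ with $\sigma_{j_i}\le4^{-i}$, and define $g$ and $x_0$ as there. Let $A=\{x:\liminf_i2^i\langle x,e_{j_i}\rangle>0\}$ and $\Phi=g\one_A$. For $\xi\sim\mu_0$ we have $2^i\langle\xi,e_{j_i}\rangle\to0$ almost surely. Hence $\mu_0(A)=0$ and $\mu=\mu_0$, whereas all evaluation points of the chain started at $x_0$ lie in $A$. This chain coincides with the one for the potential $g$, and it converges to $\mu_g\ne\mu$.
\end{Remark}

\section{Examples}\label{sec:examples}

\subsection{Level set inversion}

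Let $\cX=L^2(D)$ for a bounded domain $D$, and let $\mu_0$ be the law of a measurable Gaussian field whose pointwise variance is bounded away from zero. In the level set approach to interface problems \cite{ILS}, the potential has the form $\Phi(x)=F(\one_{\{x>0\}})$. Suppose that $F$ is $\theta$-H\"older on indicator functions in the $L^1(D)$ norm, with $\theta\in(0,1]$. Then $\Phi$ is bounded. It is discontinuous at the origin unless $F$ is constant.

For $\|y-x\|<\delta$ and $\eta>0$, Chebyshev's inequality gives
\[
 \|\one_{\{y>0\}}-\one_{\{x>0\}}\|_{L^1}\le\operatorname{Leb}\{|x|\le\eta\}+\delta^2/\eta^2 .
\]
The first term has prior mean at most $C\eta$. Taking $\eta=\delta^{2/3}$ and using Jensen's inequality, we obtain $\omega(\delta)\le C\delta^{2\theta/3}$. Both algorithms therefore mix exponentially from every initial state, uniformly in $p$. This includes standard pCN, which is MTpCN with $p=1$.

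\subsection{Unbounded misfits}

Let $\Phi=\Psi+\Psi'$, where $\Psi\ge0$ is convex and bounded on bounded sets, and $\Psi'$ is bounded and measurable. By convexity, $\Psi(rx+\zeta)\le\Psi(x)+\Psi(\zeta/(1-r))$. For mpCN it follows that
\[
 a_1(x)\ge\E\Big[1+\exp\Big(\Psi\Big(\frac{\zeta_1}{1-r}\Big)+2\|\Psi'\|_\infty\Big)\Big]^{-1}>0,
\]
where the power $-1$ is inside the expectation. The right side does not depend on $x$, so \eqref{eq:acc} holds.

Suppose also that $\Phi$ is $\theta$-Hölder on each $B_R$ with constant at most $Le^{LR^2}$, for some $L$. Splitting the integral in \eqref{eq:omega} at radius $R$ gives $\omega(\delta)\le Ce^{L(R+1)^2}\delta^\theta+Ce^{-cR^2}$. Taking $R^2$ to be a small multiple of $\log(1/\delta)$ shows that $w$ is H\"older in mean. In particular, mpCN mixes exponentially, uniformly in $p$, for the linear Gaussian model $\Phi(x)=\frac12|Ax-y|^2$ with any bounded linear map $A:\cX\to\R^m$.

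The two algorithms can behave differently. Let $\rho>0$ and $A\ne0$. For the Laplace misfit $\Phi(x)=|Ax-y|$, Theorem~\ref{thm:lip} shows that mpCN contracts uniformly in $p$, while MTpCN does not mix exponentially for any $p\ge2$. For the Cauchy-type misfit $\Phi(x)=\log(1+|Ax-y|^2)$, both contract uniformly in $p$. The failure of MTpCN occurs because the reference points have much larger weights than the proposals. This mechanism was identified for random walk multiple-try methods, in the limit of many proposals, in \cite{GMZ,CPW}.

\section{Summary and Outlook}\label{sec:outlook}

Convergence of mpCN and MTpCN from every initial state, uniformly in the number of proposals, requires neither a bounded nor a continuous potential. When the likelihood is H\"older in mean, exponential mixing is decided by the acceptance rate alone.

Several questions remain. We have not optimised $\lambda$ or $\kappa$, and the bounds in Theorems~\ref{thm:main} and~\ref{thm:sharp} agree only up to these constants. Our estimates are uniform in $p$ but do not quantify a gain from increasing it, so they do not indicate how to tune $\rho$. Finally, Hoeffding's inequality is proved here only for the stationary chain, as in \cite{CGMS}.

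\appendix

\section{Wasserstein contraction for Lipschitz potentials}\label{app:lip}

We use the following consequence of the weak Harris theorem \cite[Theorem 4.8]{HMS}, in the discrete-time form of \cite[Theorem 2.7]{CGMS}. Suppose that a kernel $P$ with invariant measure $\mu$ satisfies three conditions.
\begin{enumerate}
\item[(a)] $PV\le lV+K$ for some $l<1$ and $K<\infty$.
\item[(b)] There is $c<1$ such that $W_{d_\varepsilon}(P(x,\cdot),P(y,\cdot))\le c\,d_\varepsilon(x,y)$ whenever $d_\varepsilon(x,y)<1$.
\item[(c)] For each $R$ there is $n_0(R)$ such that $W_{d_\varepsilon}(P^{n_0}(x,\cdot),P^{n_0}(y,\cdot))\le1/2$ for all $x,y\in B_R$.
\end{enumerate}
Then $W_{\td}(\nu_1P^n,\nu_2P^n)\le\lambda^nW_{\td}(\nu_1,\nu_2)$ for $n\ge n_1$, where $\lambda<1$ and $n_1$ depend only on $V$, $l$, $K$, $c$ and $n_0(\cdot)$.

\begin{proof}[Proof of Theorem~\ref{thm:lip}]
Let $L$ be the Lipschitz constant of $\Phi$. Constants below may depend on $\Phi$, $\rho$, $\cC$ and $V$, but not on $x$ or $p$. Assumption~\ref{as:growth} holds and $\omega(\delta)=O(\delta)$. Every evaluation point $Y$ of a step from $x$ satisfies
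\begin{equation}\label{eq:lipw}
 w(\E Y)\,e^{-L\|Y-\E Y\|}\le w(Y)\le w(\E Y)\,e^{L\|Y-\E Y\|},
\end{equation}
and $Y-\E Y$ is a centred Gaussian with covariance at most $\cC$. The mean $\E Y$ is $x$ or $\rho^2x$ for mpCN, and $x$, $\rho x$ or $\rho^2x$ for MTpCN.

\emph{Necessity.} If $Y$ enters $M_1$, then $M_1\ge w(Y)$. Hence, by \eqref{eq:lipw},
\[
 a_p(x)\le p\,\E\frac{w(X_1)}{w(Y)}\le Cp\,\frac{w(rx)}{w(\E Y)} .
\]
If $P_p$ mixes exponentially, the left side is bounded away from zero by Theorem~\ref{thm:iff}. The choice $Y=x$ bounds $\Phi(rx)-\Phi(x)$ from above. For MTpCN with $p\ge2$, the choice $Y=Y_{1,1}$ also bounds $\Phi(\rho x)-\Phi(\rho^2x)$ from above. Since $x\mapsto\rho x$ is onto, \eqref{eq:ray} follows.

\emph{Sufficiency.} Under \eqref{eq:ray}, $w(\E Y)\le Cw(rx)$ for every evaluation point. By \eqref{eq:lipw}, $\E[M_1/(p\,w(X_1))]\le C$. Jensen's inequality then gives $a_p(x)\ge a_*>0$ for all $x$ and $p$. We check (a)--(c) uniformly in $p$.

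Since $M_1\ge S$, the inequality between the harmonic and arithmetic means gives
\[
 p\,\pi_1\le\frac1p\sum_{j=1}^p\frac{w(X_1)}{w(X_j)}\le\frac1p\sum_{j=1}^pe^{L\|\zeta_1-\zeta_j\|}.
\]
By the Cauchy--Schwarz inequality and \eqref{eq:fernique}, the last term of \eqref{eq:drift} is therefore bounded independently of $x$ and $p$. This proves (a).

Let $L\varepsilon\le1/2$ and $\|x-y\|<\varepsilon$. The basic coupling and \eqref{eq:mismatch2} give
\[
 W_{d_\varepsilon}\big(P_p(x,\cdot),P_p(y,\cdot)\big)\le\big(1-(1-r)a_*+4L\varepsilon\big)\,d_\varepsilon(x,y).
\]
This proves (b) when $4L\varepsilon<(1-r)a_*$.

Finally, (c) follows from Theorem~\ref{thm:main} with $\cI=\N$, the bound $d_\varepsilon\le\td$, and the triangle inequality for $W_{d_\varepsilon}$. This establishes \eqref{eq:contr}.
\end{proof}

\end{document}
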